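\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\def\reals{\mathbb{R}}
\def\eps{\varepsilon}
\def\med{\mathop{\mathrm{med}}}
\def\dist{\mathop{\mathrm{dist}}}
\def\OPT{\mathrm{OPT}}
\def\head#1{\smallskip\noindent{\bf #1}}

\title{Deterministic Imposing Mechanisms on the Line:\\
A Bounded Ratio for Any Number of Facilities\\ and a Constant Ratio for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We study deterministic strategyproof mechanisms without money that locate $K$ facilities on the real line for $n$ agents. If every agent may use any facility, such mechanisms are very weak. Fotakis and Tzamos proved that for $K=2$ and $n\ge5$ their best approximation ratio for the total connection cost is $n-2$, and that for $K\ge3$ no anonymous mechanism has a bounded ratio. They asked what can be achieved by \emph{imposing} mechanisms, which also decide which facility each agent uses.

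We show that imposition removes both barriers. For every $K\ge2$, we give a deterministic anonymous strategyproof imposing mechanism that opens at most $K$ facilities and has approximation ratio $2^{O(K)}$ for the maximum cost and $2^{O(K)}n$ for the total cost. For $K=2$, we give a deterministic strategyproof imposing mechanism, not anonymous, whose ratio for the total cost is an absolute (and very large) constant. Costs are measured to the assigned facility, which need not be the nearest one. This freedom is necessary for the second result: if every agent is assigned a facility nearest to her report, the ratio for two facilities is $\Omega(\sqrt n)$.
\end{abstract}

\section{Introduction}

In a \emph{$K$-Facility Location game} on the line, $n$ agents tell a planner where they live, and the planner opens $K$ facilities. An agent's cost is the distance to the facility she uses, and she will lie if this shortens it. No payments are allowed. The planner wants a \emph{strategyproof} mechanism, under which lying never helps, that approximately minimizes the \emph{social cost} (the sum of the costs) or the \emph{maximum cost}.

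Often the planner also controls access. A school board, for instance, decides both where the schools are and which school each child attends. Nissim, Smorodinsky, and Tennenholtz \cite{NST} call mechanisms with this power \emph{imposing}. Our subject is what imposition achieves without any randomization.

\head{Previous Work.}
For one facility, the median is strategyproof and minimizes the social cost \cite{Moulin,PT}. For two facilities, Procaccia and Tennenholtz \cite{PT} observed that {\sc Two-Extremes}, which opens facilities at the smallest and the largest report, is strategyproof with ratio $n-2$. Lu et al.\ \cite{LSWZ} proved a linear lower bound for deterministic non-imposing mechanisms. Fotakis and Tzamos \cite{FT} then showed that $n-2$ is optimal for $n\ge5$, and that for $K\ge3$ every deterministic anonymous non-imposing strategyproof mechanism has an unbounded ratio.

The known imposing mechanisms for general $K$ are randomized. The mechanism of \cite{NST} has an additive guarantee, and the winner-imposing {\sc Proportional} mechanism has ratio $4K$ \cite{FTwin}. For deterministic imposing mechanisms, \cite{FT} reports a ratio of $n-1$ for three facilities, and nothing better than $n-2$ for two.

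\head{Motivation and Contribution.}
Fotakis and Tzamos \cite{FT} close with two questions about deterministic imposing mechanisms. The first is whether a bounded ratio is possible for all $K\ge4$. The second is which ratios are possible for two and for three facilities. Both ask whether the negative results are caused by determinism alone, or also by the agents' free access to the facilities. To our knowledge, both have remained open. We answer the first, and we answer the second, up to a constant factor, for two facilities.

Our first result is an anonymous mechanism for every $K$, with ratio $2^{O(K)}$ for the maximum cost and $2^{O(K)}n$ for the social cost (Theorem~\ref{thm:K}). It is exactly strategyproof, opens no extra facility, and works on all instances. Our second result is a non-anonymous mechanism for two facilities with a constant ratio for the social cost (Theorem~\ref{thm:two}). So imposition lowers the optimal deterministic ratio from $n-2$ to $\Theta(1)$. We have not optimized the constant, which is far too large for practical use.

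Both mechanisms show each agent a menu computed from the other reports, and give her the nearest point of it. Strategyproofness is then automatic. The difficulty is that $n$ agents, who see $n$ different menus, must choose at most $K$ distinct points.

Both mechanisms may also send a truthful agent past a nearer facility, and our ratios include the cost of doing so. For a constant ratio this is unavoidable: a two-facility mechanism that never does so has ratio $\Omega(\sqrt n)$ (Theorem~\ref{thm:lower}).

\head{Other Related Work.}
Among randomized non-imposing mechanisms, constant ratios are known for two facilities \cite{LSWZ,MP} and for three \cite{AMS,Jia}, and {\sc Equal Cost} has ratio $n$ for every $K$ \cite{FTconc}. Deterministic positive results have been obtained by restricting to perturbation stable instances \cite{FP}, and by relaxing strategyproofness while allowing facilities off the line \cite{FHP}.

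We borrow several ideas. Menus are the image sets of \cite{LSWZ,FT}. Letting a distant agent have her own facility beyond twice a threshold comes from the circle mechanism of \cite{LSWZ}. Computing an estimate on which most agents agree, although each ignores her own report, is in the spirit of the randomized consensus estimates of Goldberg and Hartline \cite{GH}. Using identities in place of random bits goes back to Aggarwal et al.\ \cite{AFGHIS}. Our bound on the number of influential agents uses the covering argument behind the Hardy--Littlewood maximal inequality.

\section{Notation, Definitions, and Preliminaries}

\head{Instances.}
An instance is a tuple $x=(x_1,\dots,x_n)\in\reals^n$ with $n\ge3$. We write $x_{-i}$ for $x$ without $x_i$, and $(x_{-i},t)$ for $x$ with $x_i$ replaced by $t$. For a finite multiset $S$, we denote its $q$-th smallest point by $s_q$, its $q$-th largest point by $s^q$, and its lower median by $\med S$.

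\head{Imposing Mechanisms.}
A deterministic imposing mechanism for $K$ facilities maps $x$ to points $f_1(x),\dots,f_n(x)$, of which at most $K$ are distinct. Agent $i$ must use $f_i(x)$ and pays $|x_i-f_i(x)|$. The mechanism is \emph{strategyproof} if $|x_i-f_i(x)|\le|x_i-f_i(x_{-i},t)|$ for all $x,i,t$. It is \emph{anonymous} if permuting the reports permutes the assigned points in the same way. The model of \cite{NST} allows each agent a set of facilities. Replacing this set by its member nearest to her report preserves strategyproofness and truthful costs, so our definition loses nothing.

\head{Approximation Ratio.}
We compare with the best $K$ facilities, where every agent uses the nearest one. The optimal social cost is denoted $\OPT$. As in \cite{FT}, a ratio is \emph{bounded} if it is at most a function of $n$ and $K$.

\head{Menus.}
A \emph{menu} for agent $i$ is a nonempty closed set of points that depends only on $i$ and $x_{-i}$. If every agent is assigned a point of her menu nearest to her report, the assignment is strategyproof, since a lie only yields another point of the same menu.

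\subsection{Useful Properties}

Let $\Lambda_k(S)$ be the least $\ell$ such that $k$ closed intervals of length $\ell$ cover $S$. The optimal maximum cost is $\Lambda_K(x)/2$. Also $\Lambda_K(x)\le\OPT$, since agents sharing a facility pay at least their diameter in total.

The \emph{greedy $\ell$-partition} of $S$ repeatedly forms a block from the leftmost remaining point and all remaining points within distance $\ell$ of it. Its blocks have diameter at most $\ell$ and positive distance from each other. If $\ell\ge\Lambda_k(S)$, there are at most $k$ blocks.

\begin{proposition}\label{p:cover}
For all $x$, $i$, and $K\ge2$, we have $\Lambda_{K+1}(x)\le\Lambda_K(x_{-i})\le\Lambda_K(x)$ and
$\min\{\dist(x_i,x_{-i}),\Lambda_{K-1}(x_{-i})\}\le\Lambda_K(x)$.
\end{proposition}
\begin{proof}
The first claim is immediate. For the second, take an optimal cover of $x$. Either the interval containing $x_i$ contains another agent, or the other $K-1$ intervals cover $x_{-i}$.
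\qed\end{proof}

Let $T(S)=\min_c\sum_{s\in S}|s-c|$. The minimum is attained at any median, and
\begin{equation}\label{eq:T}
T(S)=\sum_{q\le|S|/2}(s^q-s_q)=\sum_{q<|S|}\min\{q,|S|-q\}\,(s_{q+1}-s_q).
\end{equation}
The following facts are direct consequences.

\begin{proposition}\label{p:T}
Adding a point $t$ to $S$ does not decrease $T$, and increases it by at most $|t-\med S|$. For $q\le|S|/2$, we have $s^q-s_q\le T(S)/q$. In particular, $S$ has diameter at most $T(S)$.
\end{proposition}

We also use the \emph{covering fact}: every finite family of intervals has a subfamily with the same union that covers no point more than twice. Any minimal subfamily with the same union will do.

\section{Deterministic Imposing Mechanisms: Outline}

We now state the two main results and describe their proofs.

\begin{theorem}\label{thm:K}
For every $K\ge2$, there is a deterministic anonymous strategyproof imposing mechanism for $K$ facilities on the line with approximation ratio at most $2^{11K+2}$ for the maximum cost and at most $2^{11K+1}n$ for the social cost.
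\end{theorem}

Each agent's menu is built from a well-separated clustering of the other agents. The clusterings differ from agent to agent, but they are all coarsenings of one partition of the instance into at most $K+1$ blocks, which we call atoms. We show that each atom accounts for at most one facility. If there are $K+1$ atoms, we find either an atom that needs no facility of its own, or two adjacent single agents who choose the same point.

\begin{theorem}\label{thm:two}
There is a deterministic strategyproof imposing mechanism for two facilities on the line with approximation ratio at most $10^{13}$ for the social cost, for every number of agents.
\end{theorem}

Suppose that most agents are near one point and $m$ agents are near a point to its right. We would like to serve the second group at roughly the $(m/2)$-th largest report. An order statistic of fixed rank is strategyproof. But $m$ must be estimated, and an agent who can change the estimate can move the facility.

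We construct an estimate that few members of the group can change by moving in or beyond the vicinity of the group. Their number is $O(\OPT/y)$, where $y$ is the distance between the groups. We deny these agents the second facility. They pay about $y$ each, hence $O(\OPT)$ in total.

\section{Strategyproof Allocation of $K$ Facilities: The Proof of Theorem~\ref{thm:K}}

\subsection{The Mechanism}

Let $M=16^K$ and $\Gamma=8^KM^2=2^{11K}$. The menu of agent $i$ is computed from the multiset $S=x_{-i}$ as follows. We set $s_0=-\infty$ and $s_n=+\infty$.

\begin{enumerate}
\item Let the \emph{clusters} be the blocks of the greedy $\Lambda_K(S)$-partition of $S$, and let $\tau=M\Lambda_K(S)$.
\item While two consecutive clusters are at distance at most $6\tau$, merge the leftmost such pair. Multiply $\tau$ by $6M$ after the first merge, and by $8$ after each later merge.
\item Call the first point of each cluster its \emph{leader}. The \emph{segment} of a leader $s_a$ is the closed interval between $s_a$ and $(s_{a-1}+s_{a+1})/2$, which may be a half-line. Let $J$ be the union of the segments.
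\item Let $\theta=\Gamma\Lambda_{K-1}(S)$. The menu is $J\cup\{t:\dist(t,J)\ge2\theta\}$.
\end{enumerate}

Agent $i$ is assigned the nearest point $f_i$ of her menu. Ties are broken in favor of $J$, and then to the left. This assignment is strategyproof and anonymous.

Let $\tau_i,\theta_i,J_i$ be the final values for agent $i$. Her clusters have diameter at most $\tau_i$ and are more than $6\tau_i$ apart. There are at most $K-1$ merges, so $2\tau_i\le\Gamma\Lambda_K(x_{-i})\le\theta_i$. If $\dist(x_i,J_i)\le\theta_i$, then $f_i\in J_i$.

The cost of agent $i$ is at most $2\theta_i$. It is also at most $\dist(x_i,x_{-i})+\tau_i$, since every leader is in $J_i$. By Proposition~\ref{p:cover}, it is at most $2\Gamma\Lambda_K(x)$, which gives both ratios. It remains to prove that at most $K$ distinct points are assigned.

\subsection{Charging the Facilities to Atoms}

Number the agents so that $x_1\le\dots\le x_n$, order each $x_{-r}$ by index, and set $x_0=-\infty$ and $x_{n+1}=+\infty$. For $1\le r<n$, let
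\[ g_r=x_{r+1}-x_r,\qquad p_r=\med\{x_r,\ x_{r+1},\ (x_{r-1}+x_{r+2})/2\}, \]
and let $p_n=x_n$. An index $a\le n-2$ is a \emph{head} if $x_{a+2}-x_a\le x_a-x_{a-1}$. For a head, $p_a=x_a$.

\begin{lemma}\label{l:options}
Every point of $J_r$ nearest to $x_r$ lies in the segment of the last leader before $r$ or of the first leader after $r$. The point of such a segment nearest to $x_r$ is $p_{r-1}$ if the leader is $r-1$, is $p_r$ if the leader is $r+1$, and is $x_b$ if the leader is $b\le r-2$.
\end{lemma}
\begin{proof}
The segment of a leader $s_a$ contains $s_a$ and lies in
\begin{equation}\label{eq:cell}
[(s_{a-1}+s_a)/2,\ (s_a+s_{a+1})/2].
\end{equation}
This gives the first claim. The neighbors of $r-1$ in $x_{-r}$ are $r-2$ and $r+1$, so the projection of $x_r$ on the segment of $r-1$ is $p_{r-1}$. The case of $r+1$ is symmetric. If the last leader before $r$ is $b\le r-2$, then $b+1$ is in the cluster of $b$. Hence $x_{b+1}-x_b<x_b-x_{b-1}$, and $x_b$ is the right endpoint of the segment.
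\qed\end{proof}

\begin{lemma}\label{l:near}
Suppose that some agent of a cluster $C$ of $x_{-r}$ is within distance $\tau_r$ of $x_r$, and let $a$ be the least index in $C\cup\{r\}$. Then $f_r=p_a$. If $|C|\ge2$, then $a$ is a head.
\end{lemma}
\begin{proof}
The set $C\cup\{r\}$ has diameter at most $2\tau_r$, and all other agents are more than $5\tau_r$ away from it. So its indices are consecutive, and $a$ is a head if $|C|\ge2$. The leader of $C$ is within $2\tau_r\le\theta_r$ of $x_r$. By (\ref{eq:cell}), the other segments are more than $3\tau_r$ from $C$, hence more than $2\tau_r$ from $x_r$. Thus $f_r$ lies in the segment of the leader of $C$. Lemma~\ref{l:options} gives $f_r=p_a$ if $r\in\{a,a+1\}$, and $f_r=x_a=p_a$ if $r\ge a+2$.
\qed\end{proof}

Let $\lambda=\Lambda_{K+1}(x)$. We define the \emph{atoms} to be the blocks of the greedy $M\lambda$-partition of $x$ if $\Lambda_K(x)\le M\lambda$, and of the greedy $\lambda$-partition otherwise. There are at most $K$ atoms in the first case, and exactly $K+1$ in the second. By Proposition~\ref{p:cover}, $\tau_r\ge M\lambda$ for every $r$. Hence every atom, with $r$ removed, lies within a single cluster of $x_{-r}$.

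Let $A$ be an atom with first index $b$. Agent $r$ \emph{follows} $A$ if $A$ lies to the left of the atom of $r$, the index $b$ is both a head and a leader in $x_{-r}$, and $f_r=x_b$. An agent who follows some atom is a \emph{follower}. We let
\[ \varphi(A)=\begin{cases} f_b&\text{if $A=\{b\}$ and $b$ is not a follower,}\\ p_b&\text{otherwise.}\end{cases} \]

\begin{lemma}\label{l:atoms}
\begin{enumerate}
\item[(a)] In Lemma~\ref{l:near}, if $|C|\ge2$ and $a$ is not in the atom of $r$, then $r$ is a follower.
\item[(b)] An agent who follows $A$ is assigned $\varphi(A)$. So is every member of $A$ who is not a follower.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The index $a$ is the leader of $C$, and its atom is contained in $C$. So $a$ is the first index of that atom. By Lemma~\ref{l:near}, $a$ is a head and $f_r=x_a$.

(b) Let $b$ be the first index of $A$. If $A$ is followed, then $b$ is a head, and we need $\varphi(A)=x_b$. This is clear unless $A=\{b\}$ and $b$ is not a follower. In that case $b+1$ is a leader in $x_{-b}$, since otherwise $b-1$ and $b+1$ share a cluster and (a) makes $b$ a follower. So $x_b=p_b\in J_b$ by Lemma~\ref{l:options}, and $f_b=x_b$.

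Now let $r\in A$ not be a follower. If $A=\{r\}$, there is nothing to prove. Otherwise, Lemma~\ref{l:near} applies to the cluster containing $A\setminus\{r\}$. By (a), $a=b$, and so $f_r=p_b$.
\qed\end{proof}

Thus the number of facilities is at most the number of atoms. This proves Theorem~\ref{thm:K} when $\Lambda_K(x)\le M\lambda$.

\subsection{Saving One Facility}

Now let $\Lambda_K(x)>M\lambda$, so that there are $K+1$ atoms of diameter at most $\lambda$. The \emph{left gap} of an atom is its distance to the previous atom, and is infinite for the first atom. Let $g>0$ be the smallest left gap. Since $\Lambda_K(x)\le g+2\lambda$, we have $g\ge2\lambda$.

Call agent $r$ \emph{coarse} if $\tau_r\ge Mg$. Call her \emph{fine} if $\{r\}$ is an atom and the clusters of $x_{-r}$ are the other $K$ atoms. A fine agent has $\theta_r\ge\Gamma g$.

Every agent is coarse or fine. Indeed, if the atom of $r$ has another member, then $x_{-r}$ meets all $K+1$ atoms, so $\Lambda_K(x_{-r})\ge g$ and $r$ is coarse. If $\{r\}$ is an atom, then $\Lambda_K(x_{-r})\le\lambda<g$, so Step~1 produces exactly the other atoms. If Step~2 makes no merge, $r$ is fine. Otherwise $6\tau\ge g$ before the first merge, and $r$ is coarse.

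Suppose, for a contradiction, that $K+1$ distinct points are assigned. By Lemma~\ref{l:atoms}(b), the points $\varphi(A)$ are distinct, and
\begin{equation}\label{eq:followed}
\text{every atom consisting only of followers is itself followed.}
\end{equation}
The next two lemmas hold under this assumption.

\begin{lemma}\label{l:single}
Every atom with left gap at most $Mg$ consists of a single agent, who is not a follower.
\end{lemma}
\begin{proof}
First, no fine agent $b$ is a follower. Otherwise $b$ is a head by (\ref{eq:followed}). As $b+1$ is a leader in $x_{-b}$, we get $f_b=p_b=x_b$. But a follower is assigned a point strictly to her left.

Let $A$ have left gap at most $Mg$. For a coarse agent to the right of $A$, the first index of $A$ is not a leader. So nobody follows $A$, and by (\ref{eq:followed}) some $r\in A$ is not a follower. If $|A|\ge2$, then $r$ is coarse, and $A\setminus\{r\}$ is within $Mg+\lambda\le6\tau_r$ of the previous atom. The two then share a cluster of $x_{-r}$, and $r$ is a follower by Lemma~\ref{l:atoms}(a). Hence $A=\{r\}$.
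\qed\end{proof}

\begin{lemma}\label{l:step}
Let $\{r\}$ be an atom with left gap $g_{r-1}\le Mg/2$. Then either $\{r-1\}$ is an atom and $f_r=p_{r-1}$, or $r<n$, $f_r=p_r$, and $g_r\le4g_{r-1}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:single}, $r$ is not a follower. If $r$ is coarse, apply Lemma~\ref{l:near} to the cluster $C$ containing $r-1$. By Lemma~\ref{l:atoms}(a), $C=\{r-1\}$, and the first alternative holds.

Let $r$ be fine, and let $b$ be the first index of the previous atom. Then $x_r-x_b\le g_{r-1}+\lambda\le Mg\le\theta_r$. So $f_r$ lies in the segment of $b$ or of $r+1$.

Suppose it lies in the segment of $b$. If $b\le r-2$, then $f_r=x_b$. Moreover, by Lemma~\ref{l:single}, the atom of $b$ has left gap larger than $Mg\ge x_{b+2}-x_b$. Then $b$ is a head and $r$ is a follower, which is false. So $b=r-1$, and the first alternative holds.

Otherwise $r<n$ and $f_r=p_r\ge(x_{r-1}+x_{r+1})/2$. Since $f_r$ is at least as close to $x_r$ as $x_b$ is, we get $(g_r-g_{r-1})/2\le g_{r-1}+\lambda$. Hence $g_r\le3g_{r-1}+2\lambda\le4g_{r-1}$.
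\qed\end{proof}

Start at a gap of length $g$ between two atoms. Move to the previous gap between atoms as long as it is at most four times the current one. We stop at a gap $g_t\le4^{K-1}g$ such that the atom ending at $t$ has left gap larger than $4g_t$. We claim that
\begin{equation}\label{eq:right}
\text{if $\{t\}$ is an atom, then $\varphi(\{t\})=p_t$.}
\end{equation}
For a follower this holds by definition, so assume that $t$ is not a follower. If $t$ is coarse, apply Lemma~\ref{l:near} to the cluster containing $t+1$. Lemma~\ref{l:atoms}(a) forces $a=t$, so $f_t=p_t$. If $t$ is fine, the leader $t+1$ is at distance $g_t\le\theta_t$. By (\ref{eq:cell}), the segments of earlier leaders do not extend beyond $(x_{t-1}+x_{t+1})/2<x_t-g_t$. So again $f_t=p_t$.

By Lemma~\ref{l:single}, $\{t+1\}$ is an atom and $\varphi(\{t+1\})=f_{t+1}$. Apply Lemma~\ref{l:step} with $r=t+1$. The first alternative and (\ref{eq:right}) would give $\varphi(\{t\})=\varphi(\{t+1\})$, which is excluded. Hence $t+1<n$, $g_{t+1}\le4g_t$, and (\ref{eq:right}) holds for $t+1$.

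We repeat this step. There are only $K$ gaps between atoms, so every gap reached is at most $4^{2K-2}g\le Mg/2$, and the step always applies. But each step reaches a new gap, a contradiction. This proves Theorem~\ref{thm:K}. \qed

\section{A Constant Ratio for 2 Facilities: The Proof of Theorem~\ref{thm:two}}

\subsection{Estimating the Size of a Group}

Let $z_1,\dots,z_n\ge0$ be values indexed by the agents' identities; they are not sorted. A \emph{window} is a set of consecutive identities. We compute a set $Z(z)$ of agents as follows.

Initially $Z=\{j:z_j>0\}$. There is one \emph{stage} for each integer power $v$ of $8$, in decreasing order of $v$. In stage $v$, a current member $j$ of $Z$ has \emph{weight} $\min\{z_j,v\}$. It is \emph{large} if $z_j>v$, \emph{medium} if $v/8<z_j\le v$, and \emph{small} if $z_j\le v/8$. For a window $I$, let $A(I)$, $B(I)$, and $C(I)$ be the total weights of its large, medium, and small members, and let $W(I)$ be their sum. The window is \emph{mixed} if it has at least two large members and
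\[ \min\{A(I),C(I)\}\ge W(I)/400. \]
The stage simultaneously removes from $Z$ all small members of all mixed windows. Only finitely many stages have both large and small members. We let $Z(z)$ be the final set.

The next lemma says that if the values concentrate near $0$ and near some $y>0$, then $Z(z)$ is close to the group near $y$, and few members of that group can change it.

\begin{lemma}\label{l:estimate}
Let $y>0$, $e_j=\min\{z_j,|z_j-y|\}$, $E=\sum_je_j$, and $Q=\{j:|z_j-y|\le y/2\}$.
\begin{enumerate}
\item[(a)] There is a set $X$ with $|X|\le16000\,E/y$ such that every $i\in Q\setminus X$ belongs to $Z(z)$ and satisfies $Z(z_{-i},t)=Z(z)$ for all $t>y/4$.
\item[(b)] If $|Q|\ge2$ and $E\le10^{-6}|Q|\,y$, then $|Z(z)\setminus Q|\le512\,E/y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q'=Q\cap Z(z)$. A member of $Q$ can be removed only in a stage $v\ge4y$, where its weight is at least $y/2$. A mixed window with $k$ large members has weight at most $400kv$. By the covering fact, stage $v$ removes at most $(1600v/y)\,|\{j:z_j>v\}|$ members of $Q$. If $z_j>4y$, the powers of $8$ below $z_j$ sum to at most $\frac87z_j\le\frac{32}{21}e_j$. Summing over the stages, we obtain
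\begin{equation}\label{eq:lost}
|Q\setminus Q'|\le2500\,E/y.
\end{equation}

(a) Call a window $I$ \emph{heavy} if $\sum_{j\in I}e_j\ge y\,|I\cap Q'|/6400$. By the covering fact, at most $12800\,E/y$ members of $Q'$ lie in heavy windows. Let $X$ consist of these and of $Q\setminus Q'$.

Fix $i\in Q\setminus X$ and $t>y/4$, and compare the runs on $z$ and on $(z_{-i},t)$. We show by induction that they have the same set $Z$ after every stage. If $v\le y/4$, then $i$ is large in both runs, so the two stages coincide. If $v>y/4$, it suffices to show that no window containing $i$ is mixed in either run.

Suppose that $I\ni i$ is mixed in one of the runs. All agents of $I\cap Q'$ are current members with weight at least $y/4$, so $W(I)\ge y\,|I\cap Q'|/4$. If $v\le2y$, every small member $j$ has value at most $y/4$. Then $j\ne i$ and $e_j=z_j$, so $\sum_{j\in I}e_j\ge C(I)$. If $v>2y$, every large member $j\ne i$ has $e_j>v/2$. At least half of the large members differ from $i$, so $\sum_{j\in I}e_j\ge A(I)/4$. In both cases $\sum_{j\in I}e_j\ge W(I)/1600$. So $I$ is heavy, which contradicts $i\notin X$.

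(b) Let $v_0$ be the power of $8$ in $(y/32,y/4]$. By (\ref{eq:lost}), $|Q'|\ge0.99|Q|$, and hence $|Q'|\ge2$. All of $Q'$ is large in every stage $v\le v_0$. Let $A_v,B_v,C_v$ be the weights of the full window $\{1,\dots,n\}$ in stage $v$, and let $m_v$ be the number of medium members. We claim that
\begin{equation}\label{eq:halve}
m_{v/8}\le m_v/2\qquad\text{for all stages }v\le v_0.
\end{equation}

First consider a stage $v\le v_0$ with $C_v\le A_v$. Let $U$ be the set of members with value in $(v/64,v/8]$ that survive this stage, so that $|U|=m_{v/8}$. For $u\in U$, grow a window from $\{u\}$, one index at a time. Stop at the first window $I$ that has two or more large members and $A(I)\ge C(I)$. It exists, because the full window qualifies. The last index added was large, and $C(I)>v/64$. Therefore
\[ A(I)\le\max\{2v,\ C(I)+v\}\le128\,C(I). \]
Since $u$ survives, $I$ is not mixed. So $W(I)>400\,C(I)$, and $B(I)>271\,C(I)>4v\,|I\cap U|$. Thus $I$ has at least $4|I\cap U|$ medium members. These windows cover $U$, and the covering fact gives $4|U|\le2m_v$.

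The stage $v_0$ is of this kind, since $C_{v_0}\le E\le|Q'|\,y/32\le A_{v_0}$. Let $v<v_0$ be the first later stage with $C_v>A_v$, if there is one. Then $B_v+C_v\le C_{8v}\le A_{8v}\le8A_v$. So the full window is mixed, all small members are removed, and no later stage has a medium member. This proves (\ref{eq:halve}).

An agent outside $Q$ with value above $v_0/8$ has $e_j\ge y/256$, so there are at most $256\,E/y$ of them. They include the medium members of stage $v_0$. Every other agent of $Z(z)\setminus Q$ is medium in some later stage. By (\ref{eq:halve}), there are at most $m_{v_0}\le256\,E/y$ of those.
\qed\end{proof}

\subsection{The Mechanism}

If $n<10^{11}$, we use {\sc Two-Extremes} and assign each agent the nearer facility. This is strategyproof with ratio $n-2$ \cite{PT}. From now on $n\ge10^{11}$, and
\[ h=\lfloor n/20\rfloor,\qquad H=\lfloor(n-1)/4\rfloor,\qquad D=10^8,\qquad\delta=1/(20D). \]
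Note that $n/h\le21$ and $1/h\le\delta$.

For an instance $x$, let $\alpha(x)$ be its $h$-th smallest report, and let $z_j=\max\{x_j-\alpha(x),0\}$. The \emph{right rank} of $x$ is
\[ q_R(x)=\min\bigl\{h,\ \max\{1,\lfloor|Z(z)|/2\rfloor\}\bigr\}. \]

Fix an agent $i$, and let $S=x_{-i}$ and $T_i=T(S)$. Let $T_i^R$ (resp.\ $T_i^L$) be the value of $T$ on $S$ without its $H$ largest (resp.\ smallest) points. For $1\le q\le h$, let $R_q=[s^q,s^{q-1}]$ and $L_q=[s_{q-1},s_q]$, where $s^0=+\infty$ and $s_0=-\infty$. The point of $R_q$ nearest to $x_i$ is the $q$-th largest report of $x$. The point of $L_q$ nearest to $x_i$ is the $q$-th smallest.

The \emph{right offer} to agent $i$ is defined as follows.
\begin{enumerate}
\item If $T_i^R\ge T_i/5$, it is $R_h$. We call this a \emph{default} offer.
\item Otherwise, suppose there is a $q\le h$ such that
\begin{equation}\label{eq:const}
q_R(x_{-i},t)=q\quad\text{for all }t\ge(s_h+s^q)/2,
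\end{equation}
and such that $q=h$ or $T_i^R\le\delta T_i$. Such a $q$ is unique, and the offer is $R_q$. We call this a \emph{conditional} offer.
\item In all other cases, the offer is empty.
\end{enumerate}
The \emph{left offer} is the mirror image of this definition. The menu of agent $i$ is the union of her two offers and the \emph{far set} $\{t:|t-\med S|\ge2DT_i\}$. She \emph{uses} the part nearest to $x_i$, and is assigned its nearest point. Ties go first to default offers (left before right), then to conditional offers, and then to the left. The menu does not depend on $x_i$, so the assignment is strategyproof.

Every agent has at least one default offer. Indeed, consider the second sum in (\ref{eq:T}). A gap with $q\le|S|/2$ has coefficient $q$ in $T_i$ and coefficient $\min\{q,|S|-H-q\}\ge q/2$ in $T_i^R$. The other gaps are treated symmetrically by $T_i^L$. Hence $T_i^R+T_i^L\ge T_i/2$.

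\subsection{The Number of Facilities}

\begin{lemma}\label{l:feasible}
At most two distinct points are assigned.
\end{lemma}
\begin{proof}
Call agent $j$ \emph{remote} if $|x_j-\med x_{-j}|>(D-1)T_j$. An agent who is not remote is within $DT_j$ of her default offer and at least $(D+1)T_j$ from her far set. So she uses an offer.

\head{Case I: some agent $j$ is remote.}
By symmetry, let $x_j>\med x_{-j}$. The other agents lie in an interval of length $T_j$, and $x_j$ is more than $(D-2)T_j$ to the right of all of them. Fix $i\ne j$. Then $T_i>(D-2)T_j$, and $i$ is not remote. Since $T_i^R\le T_j<T_i/5$, her right offer is not a default. So her left offer is the default $L_h$, which is within $T_j$ of $x_i$.

Suppose she has a conditional offer $R_q$. By (\ref{eq:const}), $q=q_R(x')$ for $x'=(x_{-i},x_j)$. Apply Lemma~\ref{l:estimate} to the values defined by $x'$, with $y=x_j-\alpha(x')>(D-2)T_j$. Here $Q=\{i,j\}$. Proposition~\ref{p:T}, applied to the other $n-2$ agents, gives
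\[ E\le\sum_{k\ne i,j}|x_k-\alpha(x')|\le(1+n/h)\,T_j\le10^{-6}y. \]
By part (b), $|Z|\le2$, and so $q=1$. But $R_1=[x_j,+\infty)$ is farther from $x_i$ than $L_h$. Hence every agent other than $j$ is assigned $\alpha(x)$.

\head{Case II: no agent is remote.}
By symmetry, it suffices to show that all users of right offers have the same rank $q$. If agent $i$ uses a conditional offer $R_q$, she strictly prefers it to her default $L_h$. So $x_i\ge(s_h+s^q)/2$, and $q=q_R(x)$ by (\ref{eq:const}). The only possible conflict is therefore between an agent $i$ who uses a conditional offer with $q<h$ and an agent $j$ who has a default right offer.

Suppose this happens, and let $S=x_{-i}$. Then $T_i>0$, $T_i^R\le\delta T_i$, and $x_i\ge s_h$. Let $x^\circ$ be $x$ without its $H$ largest points. It is obtained from $S$ by deleting the $H$ largest points and adding $\min\{x_i,s^H\}$. Both the added point and the median of the other points lie in $[s_h,s^h]$. Moreover, $x_{-j}$ without its $H$ largest points is contained in $x^\circ$. By Proposition~\ref{p:T},
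\[ T_j^R\le T(x^\circ)\le T_i^R+T_i/h\le2\delta T_i. \]
Since $j$ is not remote, $0<T_i\le T(x)\le DT_j$. Hence $T_j^R\le T_j/10<T_j/5$, and $j$ has no default right offer, a contradiction.
\qed\end{proof}

\subsection{The Approximation Ratio}

Let $T=T(x)$ and $\eps=10^{-11}$. The $h$-th smallest and the $h$-th largest report are within $T/h$ of $\med x$, and every menu contains one of them. So the social cost is at most $T+nT/h\le22T$. This proves the theorem if $\OPT\ge\eps T$. We now assume that $\OPT<\eps T$.

Take optimal facilities $c_1<c_2$ at distance $d$. They serve the set $N_1$ of the $n_1$ leftmost agents and the set $N_2$ of the $n_2$ rightmost agents. Both sets are nonempty, because $\OPT<T$. By symmetry, let $n_1\ge n_2$. From $T\le\OPT+n_2d$ we get
\begin{equation}\label{eq:opt}
\OPT\le2\eps n_2d.
\end{equation}
The $q$-th smallest point of $N_k$ is within $\OPT/\min\{q,n_k-q+1\}$ of $c_k$, since at least $\min\{q,n_k-q+1\}$ members of $N_k$ are no closer to $c_k$. The same holds for the $q$-th largest. In particular, $\alpha=\alpha(x)$ is within $\OPT/h$ of $c_1$. Hence $y=c_2-\alpha$ lies in $[0.99d,1.01d]$, and
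\begin{equation}\label{eq:alpha}
\sum_{i\in N_1}|x_i-\alpha|+\sum_{i\in N_2}|x_i-c_2|\le22\,\OPT.
\end{equation}

\begin{lemma}\label{l:left}
If $N_2\ne\{i\}$, then agent $i$ has the default offer $L_h$, and $T_i\ge n_2d/6$.
\end{lemma}
\begin{proof}
Let $m=|N_2\setminus\{i\}|\ge n_2/2$. By (\ref{eq:opt}), $\OPT\le4\eps md$, and so $T_i\le(1+4\eps)md$. Delete the $H$ smallest points of $x_{-i}$. There remain $m$ members of $N_2$ and at least $n/5\ge0.4m$ members of $N_1$. Pairing members of the two sets gives $T_i\ge T_i^L\ge0.4md-\OPT\ge(0.4-4\eps)md$. Both claims follow.
\qed\end{proof}

Thus every $i\in N_1$ pays at most $|x_i-\alpha|$. If $N_2=\{i\}$, then $T_i\le\OPT$, and agent $i$ is within $2D\cdot\OPT$ of her far set. Together with (\ref{eq:alpha}), this settles the case $n_2=1$.

Let $n_2\ge2$. Apply Lemma~\ref{l:estimate} to the values defined by $x$, with the above $y$. Put $\kappa=\OPT/y\le3\eps n_2$. By (\ref{eq:alpha}), $E\le22\kappa y$. An agent in exactly one of $Q$ and $N_2$ pays at least $y/3$ in the optimal solution, so there are at most $3\kappa$ such agents. In particular, the hypotheses of part (b) hold.

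Call the agents of $(N_2\cap Q)\setminus X$ \emph{good}. By the lemma, at most $4\cdot10^5\kappa$ agents of $N_2$ are not good, and
\[ \bigl|\,|Z(z)|-n_2\,\bigr|\le4\cdot10^5\kappa\le n_2/100. \]
So $q=q_R(x)$ satisfies $n_2/11\le q\le0.51\,n_2$, and $q=h$ if $n_2>H$. Consequently, the $q$-th and the $(q+1)$-th largest reports belong to $N_2$ and are within $11\,\OPT/n_2<y/4$ of $c_2$.

\begin{lemma}\label{l:good}
The right offer to every good agent is $R_q$.
\end{lemma}
\begin{proof}
Let $i$ be good and $S=x_{-i}$. Since $x_i>\alpha$, we have $s_h=\alpha$. The point $s^q$ is the $q$-th or the $(q+1)$-th largest report of $x$, so $s^q>\alpha+3y/4$. Thus every $t\ge(s_h+s^q)/2$ satisfies $t-\alpha>y/4$ and $\alpha(x_{-i},t)=\alpha$. By Lemma~\ref{l:estimate}(a), condition (\ref{eq:const}) holds.

If $n_2>H$, then $q=h$, and $R_h$ is offered either by default or conditionally. If $n_2\le H$, then $T_i^R\le\OPT\le12\eps T_i\le\delta T_i$, by (\ref{eq:opt}) and Lemma~\ref{l:left}. So $R_q$ is offered conditionally.
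\qed\end{proof}

A good agent therefore pays at most $|x_i-c_2|+11\,\OPT/n_2$. Any other agent of $N_2$ pays at most $|x_i-c_2|+y$, by Lemma~\ref{l:left}. With (\ref{eq:alpha}), the social cost is at most $(22+11+4\cdot10^5)\,\OPT$. In every case the ratio is at most $22/\eps<10^{13}$, which proves Theorem~\ref{thm:two}. \qed

\section{Inexistence of Envy-Free Mechanisms with a Constant Ratio}

Call an imposing mechanism \emph{envy-free} if $|x_i-f_i(x)|\le|x_i-f_j(x)|$ for all $x,i,j$. Any mechanism that always allows an agent a facility nearest to her report can be put in this form. This includes non-imposing mechanisms and the winner-imposing mechanisms of \cite{FTwin}.

\begin{theorem}\label{thm:lower}
Every deterministic strategyproof envy-free imposing mechanism for two facilities on the line has approximation ratio larger than $\sqrt n/18$ for the social cost.
\end{theorem}
\begin{proof}
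Let $\rho\ge1$ be the ratio, and suppose that $n\ge304\rho^2$. Let $k=\lceil2\rho\rceil$ and $\eta=1/(100k)$. Place $n-k-1\ge100\rho k$ agents at $0$ and one agent $u$ at $1$. Each of the other $k$ agents, the \emph{walkers}, is at $\beta$ or at $(1-\eta)\beta$. Initially $\beta=1$ and all walkers are at $\beta$. In one step, we either move one walker from $\beta$ to $(1-\eta)\beta$ or, if all have moved, replace $\beta$ by $(1-\eta)\beta$.

Wherever $u$ is located, $\OPT\le k\beta$. So some facility is always within $\beta/100$ of $0$. Let $c\beta$ be the distance from $\beta$ to the nearest facility. Initially $\OPT=0$, and so $c=0$.

While $c<1/4$, a step increases $c$ by at most $2\eta$. Indeed, a walker about to move is assigned a facility at distance $c\beta$, by envy-freeness. After the move she could still report $\beta$, so her new facility is within $(c+\eta)\beta$ of her new location. When $\beta$ is replaced, the new value of $c$ is at most $(c+\eta)/(1-\eta)\le c+2\eta$.

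We cannot have $c<1/4$ forever. Otherwise $u$ pays at least $1-2\beta$, which eventually exceeds $\rho k\beta$. So we reach an instance with $0.25\le c\le0.26$. One facility is near $0$, and the other is at a point $f$ with $|f-\beta|=c\beta$. By envy-freeness, $u$ is assigned $f$.

Now move $u$ to $f$. By strategyproofness she is still assigned $f$, and the other facility is again within $\beta/100$ of $0$. Every walker pays at least $0.24\beta$. Facilities at $0$ and $\beta$ would cost at most $0.26\beta+k\eta\beta=0.27\beta$. The ratio exceeds $k/2\ge\rho$, a contradiction. Hence $n<304\rho^2$.
\qed\end{proof}

\section{Discussion and Open Problems}

On the line, the lower bounds of \cite{FT} depend on the agents' free access to the facilities, and do not follow from determinism alone. The main remaining problem is whether the ratio for the social cost can be made independent of $n$ for every $K$. We do not know this even for $K=3$. It is also open whether the exponential dependence on $K$ in Theorem~\ref{thm:K} is needed, and whether the mechanism of Theorem~\ref{thm:two} can be made anonymous or given a small constant.

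For envy-free mechanisms, the optimal ratio for two facilities lies between $\Omega(\sqrt n)$ and $n-2$, and we do not know whether a bounded ratio is possible for $K\ge4$. Finally, both constructions use the order of the line. It would be interesting to know whether imposition also overcomes the impossibility result of \cite{FT} for the star.

\begin{thebibliography}{99}

\bibitem{AFGHIS} G.~Aggarwal, A.~Fiat, A.~V.~Goldberg, J.~D.~Hartline, N.~Immorlica, and M.~Sudan. Derandomization of auctions. In \emph{STOC}, 2005.

\bibitem{AMS} H.~Aziz, S.~Mackenzie, and M.~Suzuki. Anchoring for truthfulness: The random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.

\bibitem{FP} D.~Fotakis and P.~Patsilinakos. Strategyproof facility location in perturbation stable instances. arXiv:2107.11977, 2021.

\bibitem{FTwin} D.~Fotakis and C.~Tzamos. Winner-imposing strategyproof mechanisms for multiple facility location games. In \emph{WINE}, 2010.

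\bibitem{FT} D.~Fotakis and C.~Tzamos. On the power of deterministic mechanisms for facility location games. arXiv:1207.0935, 2012.

\bibitem{FTconc} D.~Fotakis and C.~Tzamos. Strategy-proof facility location for concave cost functions. arXiv:1305.3333, 2013.

\bibitem{FHP} E.~J.~Fullerton, Z.~Hu, and C.~G.~Plaxton. Constant-approximate and constant-strategyproof two-facility location. arXiv:2507.04485, 2025.

\bibitem{GH} A.~V.~Goldberg and J.~D.~Hartline. Competitiveness via consensus. In \emph{SODA}, 2003.

\bibitem{Jia} J.~Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

\bibitem{LSWZ} P.~Lu, X.~Sun, Y.~Wang, and Z.~A.~Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{EC}, 2010.

\bibitem{MP} M.~Ma and B.~Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.

\bibitem{Moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.

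\bibitem{NST} K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, 2012. arXiv:1004.2888.

\bibitem{PT} A.~D.~Procaccia and M.~Tennenholtz. Approximate mechanism design without money. In \emph{EC}, 2009.

\end{thebibliography}
\end{document}
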